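# Polyharmonic Smoothing Splines and the Nonlinear MMSE Estimation of Non-Gaussian Fractal-Like Fields

Claude

*Autonomous unpublished manuscript*

**Abstract—** Tirosh, Van De Ville, and Unser proved that a polyharmonic smoothing spline is the best linear estimator of a fractional Brownian field from noisy samples on a uniform grid. We remove the Gaussian hypothesis on the field and compare the spline with nonlinear estimators. The field has Hurst exponent $0<H<1$, lives in any dimension $d$, and is driven by an arbitrary Lévy white noise of finite variance. The samples carry white Gaussian noise of variance $\lambda$. The error is averaged over a grid cell, and the competitors are all estimators that commute with the addition of a constant. We give a nonasymptotic bound on the fraction of the spline's error that such an estimator can remove, and this bound tends to zero as $\lambda\to\infty$. If the driving noise has a finite fourth moment, the fraction is $(c\kappa_3^2+o(1))\lambda^{-d/(2H+d)}$, where $\kappa_3$ is its third cumulant and $c>0$ is explicit. A clipped quadratic correction of the spline achieves this gain. At a fixed noise level, the spline is exactly optimal only for Gaussian fields.

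**Index Terms—** Fractional Lévy field, MMSE estimation, polyharmonic smoothing splines, sparse stochastic processes, Wiener filter.

## I. INTRODUCTION

Linear smoothers are cheap, and their statistical justification uses only a power spectrum. Whether a nonlinear method can do much better depends on properties of the signal that the spectrum does not record.

For fractal-like signals, the linear theory is due to Tirosh, Van De Ville, and Unser [1]. They solved Duchon's smoothing problem [2] on $\mathbb Z^d$ by a digital filter. They then showed that the resulting spline is the best constant-reproducing linear estimator of a fractional Brownian field with $0<H<1$ [1, Prop. 4]. For that Gaussian model, linearity costs nothing. Related work falls into three groups.

1. *Gaussian models.* Blu and Unser [3] treated higher orders in one dimension. Unser [4] recently identified constrained splines with minimum mean square error (MMSE) estimators for a large class of Gaussian processes, given finitely many measurements.
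2. *Sparse models.* A Lévy white noise in place of the Gaussian one gives non-Gaussian signals with the same variogram [5], [6]. The spline is still the best *linear* estimator [6]. In one dimension, the true MMSE estimator has been computed numerically for Lévy processes [7], and the linearity of Bayesian interpolators has been studied for first-order models [8].
3. *Limit theorems.* Such fields are asymptotically Gaussian at coarse scales under moment conditions [9]. Convergence of conditional expectations and of filters is known under additional hypotheses [10], [11]. For a scalar signal in strong Gaussian noise, the first non-Gaussian term of the MMSE is proportional to the squared third moment [12].

To our knowledge, these results do not bound the gain of nonlinear estimation for a fractional field observed on an infinite grid. A central limit theorem is insufficient, because conditional expectations are not continuous under convergence in law. There is also a long-range obstruction: one impulse in the driving noise changes the samples by a sequence that is not square summable.

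We make three contributions, all for $0<H<1$, Gaussian measurement noise, and estimators that commute with constants. First, we bound the nonlinear gain uniformly over all driving noises of unit variance. Second, under a fourth-moment condition, we find the coefficient of $\lambda^{-d/(2H+d)}$ in this gain and an estimator that attains it. Third, we prove a converse to the Gaussian result, in the spirit of the characterizations in [13].

The main device is to *displace* an impulse. The resulting change in the data is square summable when $H<1$, so the measurement noise can absorb it. Moving Poisson points is a known way to integrate by parts [14]. We combine it with the Cameron–Martin formula.

Section II describes the model, and Section III states the results. Section IV proves the nonasymptotic bound, and Section V the expansion. Three auxiliary proofs are given in the appendices.

## II. MATHEMATICAL PRELIMINARIES

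### A. Notation

- We fix $d\ge1$ and $0<H<1$, and set $s=H+d/2$ and $\mathbb T=[-\pi,\pi]^d$. Constants $C$ depend only on $d$ and $H$ unless stated otherwise.
- The Fourier transform is $\hat u(\omega)=\int u(x)e^{-i\langle\omega,x\rangle}dx$. We write $\|\cdot\|$ for Hilbert norms of functions and $\|\cdot\|_p$ for $L_p$ norms of random variables.
- $K$ is the Fourier multiplier $|\omega|^{-s}$, and $\rho$ is its kernel. Since $0<H<1$, the difference $\rho(\cdot-h)-\rho$ is in $L_2$, with squared norm proportional to $|h|^{2H}$.
- The functions $r,U\in L_2$ are defined by
$$\hat r(\omega)=\frac1{1+|\omega|^{2s}},\qquad \hat U(\omega)=\frac{|\omega|^s}{1+|\omega|^{2s}}.$$
They satisfy $KU=r$ and $\|U\|^2+\|r\|^2=r(0)$.

### B. Fractional Lévy Fields

Every centered Lévy white noise $w$ of unit variance is described by a probability measure $\mu$ on $\mathbb R$ through Kolmogorov's formula
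$$\log E\,e^{iw(\varphi)}=\iint\frac{e^{iz\varphi(x)}-1-iz\varphi(x)}{z^2}\,\mu(dz)\,dx .$$
The mass $\mu(\{0\})$ is the Gaussian part, and impulses of size $z\neq0$ occur at rate $\mu(dz)/z^2$. The third and fourth cumulants, when they exist, are $\kappa_3=\int z\,d\mu$ and $\kappa_4=\int z^2d\mu$.

The signal and its measurements are
$$f(y)=w\big(\rho(y-\cdot)-\rho(-\cdot)\big),\qquad g[k]=f(k)+n[k],\quad k\in\mathbb Z^d .$$
The $n[k]$ are i.i.d. $\mathcal N(0,\lambda)$ and independent of $w$. The choice $\mu=\delta_0$ gives the fractional Brownian field, and every $\mu$ gives the same variogram.

### C. Polyharmonic Smoothing Splines

Let $\mathcal Y$ be the $\sigma$-algebra generated by the differences $g[k]-g[l]$. Put $\omega_k=\omega+2\pi k$ and $S(\omega)=\lambda+\sum_k|\omega_k|^{-2s}$.

A finite sum $\sum\beta[k]g[k]$ with $\sum\beta[k]=0$ has *symbol* $B(\omega)=\sum\beta[k]e^{i\langle\omega,k\rangle}$ and variance $(2\pi)^{-d}\int_{\mathbb T}|B|^2S$. These symbols are dense in $L_2(\mathbb T,S\,d\omega)$. Indeed, if $B$ is orthogonal to all of them, each integrable function $(e^{i\langle\omega,k\rangle}-1)\bar BS$ has zero Fourier coefficients. Thus every Hermitian symbol in this space defines a $\mathcal Y$-measurable *data functional*.

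By [1, eq. (29)], the smoothing spline $\tilde f(y)$ of order $2s$ and parameter $\lambda$ is $g[0]$ plus the data functional with symbol $\Phi_y-1$, where
$$\Phi_y(\omega)=\frac1{S(\omega)}\sum_k|\omega_k|^{-2s}e^{i\langle\omega_k,y\rangle}.\tag{1}$$
Its error $e_y=f(y)-\tilde f(y)$ is uncorrelated with all data functionals, since $\sum_k|\omega_k|^{-2s}(e^{i\langle\omega_k,y\rangle}-\Phi_y)=\lambda\Phi_y$.

## III. MMSE ESTIMATION

An estimator of $f(y)$ is *admissible* if it is measurable and increases by $c$ whenever $c$ is added to every sample. This is the nonlinear version of the constraint [1, eq. (40)]. Equivalently, the estimator is $\tilde f(y)$ plus a $\mathcal Y$-measurable variable. The best one is therefore $\tilde f(y)+E[e_y|\mathcal Y]$.

Let $\mathcal E_{\rm spl}$ and $\mathcal E_{\min}$ be the mean square errors of the spline and of this best estimator, averaged over $y\in[0,1]^d$. The *nonlinear gain* is
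$$\eta(\lambda)=1-\frac{\mathcal E_{\min}}{\mathcal E_{\rm spl}}=\frac1{\mathcal E_{\rm spl}}\int_{[0,1]^d}\big\|E[e_y|\mathcal Y]\big\|_2^2\,dy .$$
We write $L=\lambda^{1/(2s)}$ for the width of the smoothing window.

**Theorem 1:** Let $d\ge1$ and $0<H<1$. For every probability measure $\mu$ and every $\lambda\ge1$,
$$0\le\eta(\lambda)\le C\left(\int\min\{1,z^2L^{-d}\}\,\mu(dz)+\frac1\lambda\right).\tag{2}$$
In particular, $\eta(\lambda)\to0$ as $\lambda\to\infty$ for every driving noise of finite variance.

For Poisson impulses of rate $p$ and size $p^{-1/2}$, the integral is at most $1/(pL^d)$. This is the reciprocal of the number of impulses per window. The next theorem shows that this order is attained.

Let $\tilde\xi(x)$ be the data functional with symbol $|\omega|^se^{i\langle\omega,x\rangle}/(1+\lambda|\omega|^{2s})$ on $\mathbb T$. It is a linear estimate of the driving noise. With $U_L=L^{s-d}U(\cdot/L)$, define
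$$Q(y)=\frac{\kappa_3}{2}\int U_L(x-y)\,\tilde\xi(x)^2\,dx .\tag{3}$$

**Theorem 2:** Let $d\ge1$ and $0<H<1$, and fix $\mu$ with $\kappa_4<\infty$. As $\lambda\to\infty$,
$$\eta(\lambda)=\left(\frac{d\int r(x)^3dx}{6s\,r(0)}\,\kappa_3^2+o(1)\right)\lambda^{-d/(2s)},\tag{4}$$
and $\int r^3>0$. Moreover, clip $Q(y)$ at $\pm tL^{H-d/2}$, where $t=t(\lambda)\to\infty$ slowly enough, and add it to $\tilde f(y)$. The averaged error of this estimator is $\mathcal E_{\min}+o(\lambda^{-d/(2s)})\,\mathcal E_{\rm spl}$.

For example, $d=1$ and $H=1/2$ give $r(x)=e^{-|x|}/2$, so that $\eta=(\kappa_3^2/36+o(1))\lambda^{-1/2}$.

**Proposition 1:** For any fixed $\lambda>0$, we have $\eta(\lambda)=0$ if and only if $\mu=\delta_0$.

The proof is in Appendix I.

## IV. THE NONASYMPTOTIC BOUND

### A. Rescaling

Replace $x$ by $(x-y)/L$, and divide the signal and the measurements by $L^H$. This has three effects.

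*Sites.* They become $X=\theta+\Delta\mathbb Z^d$ with $\Delta=1/L$. Averaging over $y$ amounts to drawing $\theta$ uniformly from $[0,\Delta)^d$. We include $\theta$ in $\mathcal Y$ and in all expectations.

*Measurement noise.* Each sample has variance $\Delta^{-d}$. Put
$$n(a)=\Delta^d\sum_{x\in X}a(x)n[x],\qquad \|a\|_X^2=\Delta^d\sum_{x\in X}a(x)^2 .$$
Given $\theta$, the variable $n(a)$ is Gaussian with variance $\|a\|_X^2$. Also $E\|a\|_X^2=\|a\|^2$. Approximation by continuous functions of compact support shows that
$$\|a\|_X^2\to\|a\|^2\quad\text{in }L_1\text{ as }\Delta\to0,\qquad a\in L_2.\tag{5}$$

*Impulses.* An impulse of size $z$ acquires size $\zeta=\varepsilon z$, where $\varepsilon=L^{-d/2}$. We keep $z$ as its mark. Let $M(\varphi)$ be the compensated sum of $\zeta\varphi(x,z)$ over a Poisson process of intensity $dx\,\mu(dz)/\zeta^2$ on $z\ne0$, plus an independent Wiener integral of $\varphi(\cdot,0)$ with intensity $\mu(\{0\})dx$. Then $w(\varphi)=M(\varphi)$ when $\varphi$ does not depend on $z$, and
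$$EM(\varphi)^2=\|\varphi\|^2,\qquad EM(\varphi)^4=3\|\varphi\|^4+\iint\varphi^4\zeta^2\,dx\,d\mu .\tag{6}$$

It is useful to allow $\varepsilon>0$ and $0<\Delta\le1$ to vary independently. On $\mathcal H=L_2(dx\,d\mu)\oplus L_2(dx)$, the map
$$A=(\varphi,a)\longmapsto A_\varepsilon=M(\varphi)+n(a)$$
is an isometry into the square-integrable random variables.

Let $\|V\|_\sharp$ be the sum of the $L_2$ norms of $V$ over the unit cubes of the integer grid. Set $\|V\|_*=\|V\|_\sharp$ if $s>1$, and $\|V\|_*=\|V\|$ if $s\le1$. The second case occurs only for $d=1$.

**Proposition 2:** For $\lambda\ge1$, the rescaled spline error $e$ satisfies $\|e-(U,-r)_\varepsilon\|_2^2\le C/\lambda$.

**Proposition 3:** There are real Schwartz functions $V_\nu$ and vectors $|h_\nu|\le1$ such that, with $u_\nu=V_\nu(\cdot-h_\nu)-V_\nu$,
$$(U,-r)=\sum_\nu(u_\nu,-Ku_\nu)\ \text{ in }\mathcal H,\qquad\sum_\nu\big(\|V_\nu\|_*+\|u_\nu\|_{L_1}\big)<\infty .$$

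These are proved in Appendices II and III. In particular, $U\in L_1$ and $\int U=0$.

We also need an averaging inequality. If $W\ge0$ is $\Delta\mathbb Z^d$-periodic with mean $\overline W$, then
$$\Big\|\int|V(x)|\,W(x-\theta)\,dx\Big\|_2\le C\,\overline W\,\|V\|_\sharp .\tag{7}$$
To see this, write the integral as the cell average over $t$ of $W(t)V^{\rm per}(t+\theta)$, where $V^{\rm per}=\Delta^d\sum_k|V(\cdot+\Delta k)|$. If $V$ is supported in one unit cube, this sum has at most $(2/\Delta)^d$ terms. Cauchy–Schwarz then gives $\|V^{\rm per}(\theta)\|_2^2\le2^d\|V\|^2$. Minkowski's inequality, applied over $t$ and over the cubes, proves (7).

### B. Displacement of Impulses

**Proposition 4:** Let $V$ be a real Schwartz function, $|h|\le1$, and $u=V(\cdot-h)-V$. Let $|\gamma(z)|\le1$ and $\bar\gamma=\int\gamma\,d\mu$. Then $Z=(\gamma u,-\bar\gamma Ku)_\varepsilon$ satisfies
$$\big\|E[Z|\mathcal Y]\big\|_2^2\le C\|V\|_*^2\int\min\{1,\zeta^2\}\,d\mu .\tag{8}$$

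*Proof:* Put $q=\rho(\cdot-h)-\rho$ and $q_x=q(\cdot-x)$. Moving an impulse $\zeta$ from $x$ to $x+h$ adds $\zeta q_x$ to the data, up to a constant. Define
$$\delta=\|q_x\|_X^2,\qquad m=1+\delta,\qquad \tau=\min\{1,|\zeta|m^{1/2}\},$$
$$\Lambda=\exp\big(\zeta n(q_x)-\zeta^2\delta/2\big),\qquad G=\{(x,z):\zeta^2m\le1\}.$$
The function $m$ is a periodic function of $x-\theta$, with mean $1+\|q\|^2\le C$. Since $Ku=q*V$, we have $Z=J(\gamma V)$, where
$$J(\psi)=M\big(\psi(\cdot-h,\cdot)-\psi\big)-\iint\psi\,n(q_x)\,dx\,d\mu .$$

*An exact identity.* Fix $\theta$, and let $F$ be a bounded function of finitely many differences of the data. Write $F^x$ for its value after an impulse $\zeta$ is added at $x$.

For a Poisson process $\mathcal P$ of intensity $\sigma$, Mecke's formula [15, Thm. 4.1] states that
$$E\sum_{p\in\mathcal P}\Psi(p,\mathcal P)=\int E\,\Psi(p,\mathcal P\cup\{p\})\,\sigma(dp).$$
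Hence
$$E[M(\varphi)F]=\iint\zeta^{-1}E[\varphi\,(F^x-F)]\,dx\,d\mu\tag{9}$$
for square-integrable $\varphi$ supported in a set $\{|x|\le R,\ |z|\ge1/R\}$. Here $\varphi$ may depend on $n$.

Let $\psi$ be deterministic, bounded, and supported in such a set and in $G$. The Cameron–Martin formula for $n$ gives $EF^{x+h}=E[F^x\Lambda]$. Using (9), then writing $F^x=F+(F^x-F)$, and using (9) again, we obtain
$$\begin{aligned}E\big[M(\psi(\cdot-h,\cdot)-\psi)F\big]&=\iint\psi\,\zeta^{-1}E[F^x(\Lambda-1)]\,dx\,d\mu\\&=E\Big[F\Big(\iint\psi\,\frac{\Lambda-1}{\zeta}\,dx\,d\mu+M\big(\psi(\Lambda-1)\big)\Big)\Big].\end{aligned}$$

If instead $\psi$ is supported on $z=0$, then $J(\psi)$ is jointly Gaussian with the Gaussian part of the data and uncorrelated with it. It is also independent of the impulses, so $E[J(\psi)F]=0$.

Now take $\psi=\gamma V$ and $\psi^c=\psi1_{G^c}$. Apply these identities to $\psi1_G$, cut off at $R$, and let $R\to\infty$. The bounds (11) below justify the limit. The result is
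$$E[Z|\mathcal Y]=E[T_0+T_1+T_2|\mathcal Y],\tag{10}$$
where
$$T_0=M\big(\psi^c(\cdot-h,\cdot)-\psi^c\big),\qquad T_1=\iint\psi R_1\,dx\,d\mu,\qquad T_2=M(\psi R_2),$$
$$R_1=1_G\frac{\Lambda-1}{\zeta}-n(q_x),\qquad R_2=1_G(\Lambda-1).$$
At $z=0$ we set $R_1=R_2=0$.

*Estimates.* Let $\|\cdot\|_n$ be the $L_2$ norm over the measurement noise alone. The term of order $j$ in the Hermite expansion of $\Lambda$ has squared norm $(\zeta^2\delta)^j/j!$. Treating $G$ and $G^c$ separately gives
$$1_{G^c}\le\tau^2,\qquad \|R_1\|_n\le Cm\min\{1,|\zeta|\},\qquad \|R_2\|_n\le C\tau .\tag{11}$$
Since $E\tau^2\le C\min\{1,\zeta^2\}$, the isometry in (6) yields
$$\|T_0\|_2^2+\|T_2\|_2^2\le C\|V\|^2\int\min\{1,\zeta^2\}\,d\mu .$$
Minkowski's inequality and (7) yield
$$\|T_1\|_2\le C\|V\|_\sharp\int\min\{1,|\zeta|\}\,d\mu .$$
By Jensen's inequality, this proves (8) for $s>1$.

For $s\le1$, we need a bound on $T_1$ in terms of $\|V\|$. In this case $|\hat q(\omega)|\le\min\{|\omega|^{1-s},2|\omega|^{-s}\}$. The operator $\varphi\mapsto(q*\varphi)|_X$ therefore has squared norm
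$$\operatorname*{ess\,sup}_\omega\sum_k|\hat q(\omega+2\pi k/\Delta)|^2\le C .$$
So the part of $T_1$ coming from $G^c$ obeys the same bound as $T_0$.

On $G$, put $c=\langle q_x,q_{x'}\rangle_X$. The covariance over $n$ of $R_1(x,z)$ and $R_1(x',z')$ is
$$\frac{e^{\zeta\zeta'c}-1-\zeta\zeta'c}{\zeta\zeta'},$$
whose modulus is at most $|\zeta\zeta'|c^2$. The adjoint of the preceding operator gives $\int c^2dx'\le C\delta(x)$. We use $2|V(x)V(x')|\le V(x)^2+V(x')^2$, note that $|\zeta|\le1$ on $G$, and average over $\theta$. The part of $T_1$ coming from $G$ then has second moment at most $C\|V\|^2(\int\min\{1,|\zeta|\}d\mu)^2$. ∎

### C. Proof of Theorem 1

Apply Proposition 4 with $\gamma=1$ to each term of Proposition 3, and sum. Together with Proposition 2, this gives
$$\|E[e|\mathcal Y]\|_2^2\le C\int\min\{1,\varepsilon^2z^2\}\,d\mu+C/\lambda .$$
Proposition 2 also shows that
$$L^{-H}\mathcal E_{\rm spl}^{1/2}=\|e\|_2=r(0)^{1/2}+O(\lambda^{-1/2}).\tag{12}$$
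This proves (2) for $\lambda\ge\lambda_0(d,H)$. For $1\le\lambda\le\lambda_0$, it follows from $\eta\le1$. The last assertion follows by dominated convergence. ∎

## V. THE OPTIMAL NONLINEAR CORRECTION

### A. Conditioning Linear and Quadratic Functionals

Let $\mathcal S=\{(Kb,b):b,Kb\in L_2\}$, where the first component does not depend on $z$. This is a closed subspace of $\mathcal H$. The orthogonal projection onto it is
$$\Pi(\varphi,a)=(Kb,b),\qquad b=(1+K^2)^{-1}(K\bar\varphi+a),\qquad\bar\varphi=\int\varphi\,d\mu .$$
Put $\Xi_x=(r(\cdot-x),U(\cdot-x))\in\mathcal S$ and $\xi(x)=(\Xi_x)_\varepsilon$. Then
$$\langle\Xi_x,\Xi_{x'}\rangle=r(x-x'),\qquad\Pi(0,q_x)=\Xi_{x+h}-\Xi_x,\qquad\Pi(\varphi,0)=\int\bar\varphi(x)\,\Xi_x\,dx,\tag{13}$$
the last formula for integrable $\bar\varphi$.

Elements of $\mathcal S$ are almost observable. Given $(Kb,b)\in\mathcal S$, restrict $\hat b$ to $\mathbb T/\Delta$ and use the samples of the resulting function, multiplied by $\Delta^d$, as weights for the data. By Poisson summation, this data functional differs from $(Kb,b)_\varepsilon$ by a variable whose second moment is at most
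$$C\Delta^{2s}\|b\|^2+C\int_{\omega\notin\mathbb T/\Delta}(1+|\omega|^{-2s})|\hat b|^2d\omega .\tag{14}$$
This tends to zero with $\Delta$. For $b=U(\cdot-x)$, the data functional is $L^{d/2}\tilde\xi(y+Lx)$, and the bound does not depend on $x$.

**Proposition 5:** Fix $\mu$ and $A,B\in\mathcal H$. As $\varepsilon,\Delta\to0$:

(a) $A_\varepsilon$ converges in law to $\mathcal N(0,\|A\|^2)$;

(b) $E[A_\varepsilon|\mathcal Y]-(\Pi A)_\varepsilon\to0$ in $L_2$;

(c) $E[A_\varepsilon B_\varepsilon|\mathcal Y]-\langle A,B\rangle-\big((\Pi A)_\varepsilon(\Pi B)_\varepsilon-\langle\Pi A,\Pi B\rangle\big)\to0$ in $L_1$.

*Proof:* Part (a) follows from Kolmogorov's formula, dominated convergence, and (5).

For $A\in\mathcal S$, part (b) follows from (14). The elements $(\gamma u,-\bar\gamma Ku)$ of Proposition 4 lie in $\mathcal S^\perp$, and they satisfy (b) by (8). By the isometry, it remains to show that their span is dense in $\mathcal S^\perp$.

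Let $(\varphi,a)$ be orthogonal to all of them. The functions $u$ span a dense subspace of $L_2$, so taking $\bar\gamma=0$ shows that $\varphi$ does not depend on $z$. Taking $\gamma=1$ gives $(e^{i\langle\omega,h\rangle}-1)(\hat\varphi-|\omega|^{-s}\hat a)=0$ almost everywhere, for each $|h|\le1$. Hence $\varphi=Ka$, and $(\varphi,a)\in\mathcal S$.

For (c), decompose $A$ and $B$ along $\mathcal S\oplus\mathcal S^\perp$. A factor in $\mathcal S$ can be taken out of the conditional expectation with an error that is $o(1)$ in $L_1$, by (14). Part (b) then handles the other factor. It remains to prove $E[A_\varepsilon B_\varepsilon|\mathcal Y]\to\langle A,B\rangle$ for $A,B\in\mathcal S^\perp$.

We split the model into independent factors, as is done for Fisher information in [16]. By infinite divisibility, $(M,n)$ can be realized as $N^{-1/2}$ times a sum of $N$ copies that are independent given $\theta$. Each copy has the same grid, and has $\varepsilon\sqrt N$ in place of $\varepsilon$. Let $A_j,B_j,\mathcal Y_j$ refer to the $j$th copy. Then $\mathcal Y\subset\bigvee_j\mathcal Y_j$, and
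$$A_\varepsilon B_\varepsilon=\frac1N\sum_jA_jB_j+\frac1N\sum_{j\ne l}A_jB_l .$$
For $j\ne l$, the conditional expectation of $A_jB_l$ given all the copies' data is $E[A_j|\mathcal Y_j]\,E[B_l|\mathcal Y_l]$. For fixed $N$, this tends to zero in $L_1$ by (b).

For the diagonal sum, we claim that
$$\lim_{N\to\infty}\ \limsup_{\varepsilon,\Delta\to0}\Big\|\frac1N\sum_jA_jB_j-\langle A,B\rangle\Big\|_1=0$$
for all $A,B\in\mathcal H$. If the components of $A$ and $B$ are bounded and compactly supported, then (5) and (6) bound the upper limit by a constant times $N^{-1/2}$. The general case follows by density and the isometry. This proves (c). ∎

### B. Proof of Theorem 2

We now have $\varepsilon=\Delta^{d/2}\to0$ and $\kappa_4<\infty$. In Steps 1–3, we fix $V$ and $h$ as in Proposition 4 and take $\gamma=1$.

*Step 1: the leading term in (10).* The Hermite expansion used for (11) also gives
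$$1_{G^c}\le\zeta^2m\tau^2,\qquad\|R_2-\zeta n(q_x)\|_n^2\le C\zeta^2m\tau^2,$$
$$\Big\|R_1-\frac\zeta2\big(n(q_x)^2-\delta\big)\Big\|_n\le C|\zeta|m\tau .$$
Define
$$T^\circ=\frac{\kappa_3}2\int V(x)\big(n(q_x)^2-\delta\big)dx+M\big(zV(x)\,n(q_x)\big).\tag{15}$$
By (6) and (7),
$$\big\|\varepsilon^{-1}(T_0+T_1+T_2)-T^\circ\big\|_2\le C\|V\|_\sharp\Big[\Big(\int z^2E[m\tau^2]\,d\mu\Big)^{1/2}+\int|z|\,E[m\tau]\,d\mu\Big].$$
The expectations on the right do not depend on $x$. By (5), $m$ converges in $L_1$. Also $\tau\le1$, and $\tau\to0$ in probability for each $z$. Since $\kappa_4<\infty$, dominated convergence shows that the right side tends to zero.

*Step 2: conditioning.* For the first term of (15), apply Proposition 5(c) with $A=B=(0,q_x)$. We may integrate over $x$ by dominated convergence, and (5) lets us replace $\delta$ by $\|q\|^2$.

For the second term, partition a large cube into small cubes $I_j$ with centers $x_j$. Replace the term by
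$$\sum_jM(zV1_{I_j})\,n(q_{x_j}).$$
The $L_2$ error is arbitrarily small, uniformly in $\varepsilon$, because $x\mapsto q_x$ is uniformly continuous in $L_2$. Apply Proposition 5(c) to each product. Then refine and enlarge the partition, using (13) and the continuity of $x\mapsto\Xi_x$.

Write $D\xi(x)=\xi(x+h)-\xi(x)$. The centering terms cancel, since
$$\tfrac12\|\Xi_{x+h}-\Xi_x\|^2+\langle\Xi_x,\Xi_{x+h}-\Xi_x\rangle=0 .$$
Up to errors that are $o(1)$ in $L_1$, we obtain
$$\varepsilon^{-1}E[Z|\mathcal Y]=\kappa_3\int V\Big(\tfrac12(D\xi)^2+\xi\,D\xi\Big)dx=\frac{\kappa_3}2\int u\,\xi^2\,dx .\tag{16}$$

*Step 3: uniform integrability.* Call a family $P_\varepsilon$ *regular* if
$$\lim_{t\to\infty}\limsup_{\varepsilon\to0}\big\|(|P_\varepsilon|-t)_+\big\|_2=0 .$$
Families bounded in $L_4$ are regular. Regularity is preserved by finite sums, by conditional expectation, and by limits in the seminorm $\limsup_\varepsilon\|\cdot\|_2$.

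In (15), replace $q$ by a continuous function $q'$ of compact support, and replace $zV(x)$ by a bounded function of compact support. By (6), the resulting family is bounded in $L_4$. Also by (6), the change in the second term of (15) can be made arbitrarily small in $L_2$, uniformly in $\varepsilon$.

The integrand of the first term changes, in the norm $\|\cdot\|_n$, by at most $C|V(x)|\,\|q_x-q_x'\|_X\|q_x+q_x'\|_X$. By (7), that term changes in $L_2$ by at most
$$C|\kappa_3|\,\|V\|_\sharp\|q-q'\|\,\|q+q'\| .$$
Thus $T^\circ$ is regular. By Step 1, so is $\varepsilon^{-1}E[Z|\mathcal Y]$.

*Step 4: summation.* Put $P_\varepsilon=\varepsilon^{-1}E[e|\mathcal Y]$. The remainder in Proposition 2 contributes $O(\lambda^{-1/2}/\varepsilon)=O(L^{-H})$ in $L_2$.

By (8), the $\nu$th term of Proposition 3 contributes at most $C\kappa_4^{1/2}\|V_\nu\|_*$ in $L_2$. Its counterpart on the right of (16) has $L_1$ norm at most $|\kappa_3|r(0)\|u_\nu\|_{L_1}$. Both bounds are summable and uniform in $\varepsilon$. Hence $P_\varepsilon$ is regular, and
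$$P_\varepsilon-\frac{\kappa_3}2\int U\xi^2dx\to0\quad\text{in }L_1.\tag{17}$$

The integral in (17) can be approximated in $L_1$, uniformly in $\varepsilon$, by finite sums of squares $\xi(x_j)^2$. By Proposition 5(a) and the Cramér–Wold device, $P_\varepsilon$ converges in law to $\frac{\kappa_3}2\int U\xi_\infty^2dx$. Here $\xi_\infty$ is a centered Gaussian field with covariance $r$. The limit has mean zero, because $\int U=0$. Regularity gives convergence of second moments, so
$$\|P_\varepsilon\|_2^2\to\frac{\kappa_3^2}2\int(U*U)\,r^2dx .\tag{18}$$

*Step 5: the constant.* Let $\hat r_t=(1+t|\omega|^{2s})^{-1}$. Scaling gives $\int r_t^3=t^{-d/s}\int r^3$. We also have
$$\int r_t^3=(2\pi)^{-2d}\iint\hat r_t(\omega)\,\hat r_t(\omega')\,\hat r_t(\omega+\omega')\,d\omega\,d\omega'>0 .$$
Differentiate under this integral at $t=1$, where $\partial_t\hat r_t=-\hat U^2$. This gives
$$3\int(U*U)\,r^2=\frac ds\int r^3 .$$
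Finally, $\eta=\varepsilon^2\|P_\varepsilon\|_2^2/\|e\|_2^2$. Equations (12) and (18) now prove (4).

*Step 6: attainment.* By (14), we may replace $\xi(x)$ in (17) by $L^{d/2}\tilde\xi(y+Lx)$. This says that $P_\varepsilon-Q_\varepsilon\to0$ in $L_1$, where $Q_\varepsilon=L^{d/2-H}Q(y)$. Let $[\,\cdot\,]_t$ denote clipping at $\pm t$. Then
$$\|P_\varepsilon-[Q_\varepsilon]_t\|_2\le\|(|P_\varepsilon|-t)_+\|_2+\big(2t\|P_\varepsilon-Q_\varepsilon\|_1\big)^{1/2}.$$
The right side tends to zero if $t\to\infty$ slowly enough. The excess error of the corrected spline over $\mathcal E_{\min}$ is exactly $L^{2H}\varepsilon^2\|P_\varepsilon-[Q_\varepsilon]_t\|_2^2$. With (12), this proves the last assertion. ∎

## VI. CONCLUSION

For $0<H<1$ and Gaussian measurement noise, the MMSE property of the polyharmonic smoothing spline extends to every fractional Lévy field of finite variance as the noise level grows. The bound (2) quantifies this at each $\lambda\ge1$. Under a fourth-moment condition, the nonlinear gain at order $\lambda^{-d/(2s)}$ depends on the driving noise only through its third cumulant. It is obtained by filtering, squaring, filtering again, and clipping.

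Two questions remain open here. When $\kappa_3=0$, we prove that the gain is $o(\lambda^{-d/(2s)})$, and that it is positive for non-Gaussian fields, but we do not determine its exact order. The range $H\ge1$ is not covered, because a displaced impulse then no longer produces a square-summable change in the data.

## APPENDIX I
## PROOF OF PROPOSITION 1

If $\mu=\delta_0$, the error $e_y$ is jointly Gaussian with the data functionals and uncorrelated with them. Hence $\eta=0$.

Conversely, suppose that $\eta=0$. The map $y\mapsto e_y$ is continuous in $L_2$ by (1), so $E[e_k|\mathcal Y]=0$ at every grid point. There (1) gives $e_k=\lambda c[k]-n[k]$, where $c[k]$ is the data functional with symbol $e^{i\langle\omega,k\rangle}/S$.

Choose a nonzero, smooth, real, even symbol $B$ supported in the interior of $\mathbb T\setminus\{0\}$, and let $A$ be its data functional. Let $\beta$ and $b$ be the Fourier coefficients of $B$ and $BS$. Both sequences decay rapidly, and $\sum b[k]c[k]=A$. Gaussian integration by parts gives
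$$\lambda E[Ae^{itA}]=E\Big[\sum_kb[k]n[k]\,e^{itA}\Big]=it\lambda\Big(\sum_kb[k]\beta[k]\Big)Ee^{itA}.$$
This differential equation for the characteristic function shows that $A$ is Gaussian.

On the other hand, $A$ is the sum of $w(v)$, for some $v\neq0$, and an independent Gaussian variable. Its Lévy measure is the image of $dx\,\mu(dz)/z^2$ under $(x,z)\mapsto zv(x)$, restricted to $\mathbb R\setminus\{0\}$. This measure vanishes only if $\mu=\delta_0$. ∎

## APPENDIX II
## PROOF OF PROPOSITION 2

We work in the original units. Put $r_\lambda=L^{-d}r(\cdot/L)$, so that $\hat r_\lambda=(1+\lambda|\omega|^{2s})^{-1}$. We compare $e_y$ with
$$Z_y=w\big(U_L(\cdot-y)\big)-\sum_kr_\lambda(k-y)\,n[k],$$
whose rescaled version is $(U,-r)_\varepsilon$.

On $\mathbb T$, the sum $\sum_{k\ne0}|\omega_k|^{-2s}$ is bounded. Hence (1) gives
$$|\Phi_y-\hat r_\lambda e^{i\langle\omega,y\rangle}|\le C|\omega|^{2s}\hat r_\lambda\le C/\lambda\qquad(\omega\in\mathbb T).\tag{19}$$
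The part of $e_y-Z_y$ driven by $w$ has variance
$$(2\pi)^{-d}\int_{\mathbb R^d}|\omega|^{-2s}\,|\Phi_y-\hat r_\lambda e^{i\langle\omega,y\rangle}|^2d\omega .$$
By (19), the integral over $\mathbb T$ is at most $C\lambda^{-1}\int\hat r_\lambda\le CL^{-d}$. By periodicity of $\Phi_y$, the rest is at most $C\int_{\mathbb T}|\Phi_y|^2+C\lambda^{-2}\le CL^{-d}$.

The noise weights in $Z_y$ have symbol $\sum_k\hat r_\lambda(\omega_k)e^{i\langle\omega_k,y\rangle}$. On $\mathbb T$, the terms with $k\ne0$ sum to $O(1/\lambda)$. By (19), the noise part of $e_y-Z_y$ therefore has variance at most $C/\lambda$.

Altogether, $E(e_y-Z_y)^2\le CL^{-d}$. Division by $L^{2H}$ gives the claim. ∎

## APPENDIX III
## PROOF OF PROPOSITION 3

Use a smooth radial dyadic partition to write $\hat U=\sum_{l\in\mathbb Z}\hat U_l$, with $\hat U_l$ supported in $2^{l-1}\le|\omega|\le2^{l+1}$. For $1\le j\le d$, let $h_{l,j}$ be the $j$th coordinate vector multiplied by $\min\{1,2^{-l}\}$. On this annulus,
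$$m_l(\omega)=\sum_j|e^{i\langle\omega,h_{l,j}\rangle}-1|^2\asymp\min\{1,4^l\}.$$
Define
$$\hat V_{l,j}=\hat U_l\,\frac{e^{i\langle\omega,h_{l,j}\rangle}-1}{m_l}.$$
Then $\sum_ju_{l,j}=U_l$.

Put $a_l=2^{l(s-1)}$ for $l\le0$, and $a_l=2^{-ls}$ for $l>0$. The functions $a_l^{-1}\hat V_{l,j}(2^l\cdot)$ and $2^{|l|s}\hat u_{l,j}(2^l\cdot)$ are supported in a fixed annulus. Their derivatives of each order are bounded uniformly in $l$. Integration by parts gives
$$|V_{l,j}(x)|\le Ca_l2^{ld}(1+2^l|x|)^{-d-1},\qquad\|u_{l,j}\|_{L_1}\le C2^{-|l|s}.$$

For $l>0$, it follows that $\|V_{l,j}\|_\sharp\le C2^{-lH}$. For $l\le0$, it follows that $\|V_{l,j}\|_\sharp\le C2^{l(s-1)}$ and $\|V_{l,j}\|\le C2^{l(s-1+d/2)}$. The first of these two bounds is summable when $s>1$. The second is always summable, because $s-1+d/2=H+d-1>0$.

Finally, $Ku=q*V$ satisfies $\|Ku\|\le C\|V\|_*$. For $s>1$, this follows from $\|q\|\le C$ and $\|V\|_{L_1}\le\|V\|_\sharp$. For $s\le1$, it follows from $|\hat q|\le C$. The series therefore converges in $\mathcal H$, and its sum is $(U,-KU)=(U,-r)$. ∎
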